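\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\done{\hspace*{\fill}{\small $\blacksquare$}}
\def\extraspacing{\vspace{2mm}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}

\title{The Privelet Bounds via Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The {\em Privelet} mechanism of Xiao, Wang, and Gehrke releases a table
under $\epsilon$-differential privacy so that every range-count query
has noise variance polylogarithmic in the domain size. It treats ordinal
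and nominal attributes with two different wavelet transforms, and the
known error analyses of the two use different methods.

We give a short proof of the full multi-dimensional guarantee, for the
same mechanism and with the same constants. The proof rests on one
identity that holds for both transforms: the multiplier of a wavelet
coefficient in a query answer is the change, across one edge of a tree,
in the probability that a downward random walk ends in the query range.
The variance bound then follows from a count of boundary nodes for
ordinal data, and from a telescoping sum for nominal data.
\end{abstract}

\section{Introduction} \label{sec:intro}

\noindent
\emph{The way up and the way down are one and the same.}
--- Heraclitus.
\vspace{1ex}

An agency that holds personal records can publish them privately by
adding independent noise to each of the $m$ cells of their histogram
\cite{dmns}. The price is paid by queries over large ranges, whose
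variance grows linearly in $m$. Xiao, Wang, and Gehrke \cite{xwg}
showed that it is much better to perturb wavelet coefficients. For a
table with attributes $A_1,\ldots,A_d$, their mechanism {\em Privelet}
is $\epsilon$-differentially private and answers every range-count query
with variance at most
\begin{equation} \label{eqn:main}
\frac{8}{\epsilon^2} \prod_{i=1}^d \cP(A_i)^2 \, \cH(A_i).
\end{equation}
For an ordinal attribute, $\cP(A) = 1 + \log_2 |A|$ and
$\cH(A) = (2 + \log_2 |A|)/2$. For a nominal attribute, $\cP(A)$ is the
height of its hierarchy and $\cH(A) = 4$.

\extraspacing
\noindent {\bf Motivation.}
Most of the work in proving (\ref{eqn:main}) goes into following the
noise through the inverse transforms. A small case suggests a shortcut.
Take four age groups with counts $x_1,\ldots,x_4$, and ask for the first
three. In terms of the (unnormalized) Haar coefficients, the answer is
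\begin{align*}
&\tfrac34 (x_1+x_2+x_3+x_4) + \tfrac14 (x_1+x_2-x_3-x_4) \\
&\qquad + 0 \cdot (x_1-x_2) + \tfrac12 (x_3-x_4).
\end{align*}
Now walk down the binary tree over the four groups by tossing fair
coins. The chance of ending in the range starts at $\frac34$. A left
turn raises it by $\frac14$ at the root, by $0$ at the left child, and
by $\frac12$ at the right child. These are exactly the four multipliers.

\extraspacing
\noindent {\bf Our Contributions.}
We show that this description holds on every tree, and that it covers
the nominal transform together with its mean subtraction step
(Lemma~\ref{lmm:walk}). Each one-dimensional variance bound then takes a
few lines. We need no closed form for either inverse transform, no
variance of a mean-subtracted coefficient, and no recursion on
variances. One calculation also gives the sensitivity of both
transforms. The passage to $d$ dimensions is the familiar product
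argument \cite{hdmm}, which we write out. Altogether we recover
Theorems~2 and~3 and Corollary~1 of \cite{xwg}, without relying on any
outside result.

Section~\ref{sec:prelim} defines the problem and the mechanism.
Section~\ref{sec:frame} proves the two lemmas common to both transforms.
Sections~\ref{sec:ord}, \ref{sec:nom}, and \ref{sec:multi} treat
ordinal, nominal, and multi-dimensional data. Section~\ref{sec:related}
identifies the borrowed ideas and compares our proof with the existing
ones, and Section~\ref{sec:conclu} concludes.

\section{Preliminaries} \label{sec:prelim}

\subsection{Problem Definition}

The setting is that of \cite{xwg}. A table has $n$ tuples over $d$
attributes. Its {\em frequency matrix} $M$ records the number of tuples
at each of the $m = \prod_i |A_i|$ points of the domain.

The values of each attribute $A$ are the leaves of a rooted tree. If $A$
is {\em ordinal}, its domain is padded to size $|A| = 2^l$, and the tree
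is the complete binary tree over the ordered values. If $A$ is
{\em nominal}, the tree is a given hierarchy. It need not be balanced,
but its internal nodes have at least two children (the weights of
\cite{xwg} are undefined otherwise). In both cases, $\cP(A)$ is the
number of nodes on a longest root-to-leaf path.

A {\em range} is an interval of an ordinal attribute, or the set of
leaves in the subtree of one node of a hierarchy. A {\em range-count
query} sums $M$ over a product $S_1 \times \cdots \times S_d$ of ranges.

\begin{definition}[$\epsilon$-Differential Privacy \cite{dmns}]
A randomized algorithm is $\epsilon$-differentially private if replacing
one input tuple multiplies the probability of any set of outputs by at
most $e^\epsilon$. \done
\end{definition}

\begin{definition}[Generalized Sensitivity \cite{xwg}]
Let $E$ be a linear map whose output coordinates $v$ have weights
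$\cW(v) > 0$. Its generalized sensitivity is the least $\rho$ such that
changing one input entry by $\delta$ moves the output by at most
$\rho|\delta|$ in the $\cW$-weighted $L_1$ norm. In terms of the matrix
entries of $E$, this is $\rho = \max_x \sum_v \cW(v) |E(v,x)|$. \done
\end{definition}

\subsection{The Privelet Mechanism} \label{sec:privelet}

{\em Privelet} computes the wavelet coefficients of $M$, adds
independent Laplace noise of magnitude $\lambda/\cW$ to each coefficient
of weight $\cW$, and reconstructs a matrix $M^*$ from the result.
Laplace noise of magnitude $b$ has density proportional to $e^{-|t|/b}$,
mean $0$, and variance $2b^2$.

Consider one attribute. Write $r$ for the root, $p(v)$ for the parent of
$v$, and $s(v)$ for the sum of the entries in the subtree of $v$. The
{\em sibling group} $G(v)$ is the set of all children of $p(v)$. The
letter $f$ denotes the size of the group under discussion.

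The {\em Haar transform} has the base coefficient $s(r)/|A|$, of weight
$|A|$. A node with $k$ leaves below it, left child $v$, and right child
$w$ has the coefficient $(s(v) - s(w))/k$, of weight $k$. Reconstruction
is the inverse linear map.

The {\em nominal transform} has the base coefficient $s(r)$, of weight
$1$. Each $v \ne r$ has the coefficient $s(v) - s(p(v))/f$, of weight
$f/(2f-2)$. Reconstruction first subtracts from each non-base
coefficient the mean of its sibling group. It then gives the root the
base coefficient, gives every other node its own coefficient plus $1/f$
of its parent's value, and returns the values at the leaves.

For $d$ attributes, the {\em Haar-nominal (HN) transform} applies the
appropriate transform along axes $1,\ldots,d$, and multiplies the
weights. Reconstruction applies the one-dimensional reconstructions
along axes $d,\ldots,1$.

\section{The Random Walk Framework} \label{sec:frame}

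This section and the next two concern a single attribute $A$. We first
put the two transforms in a common form, and then prove one lemma for
privacy and one for accuracy.

\subsection{A Common Form for the Transforms} \label{sec:form}

Multiplying a coefficient and its noise by a positive constant, while
dividing its weight by that constant, is only a change of units. We may
therefore take the Haar coefficients to be $s(r)$ and $s(v) - s(w)$, all
of weight $1$. We store $s(v) - s(w)$ at the left child $v$. The right
child holds the constant $0$, which is not a coefficient and gets no
noise. Let $J$ be the set of nodes that hold coefficients: the root and
the left children if $A$ is ordinal, and all nodes if $A$ is nominal.

Both transforms now store the counts $s(v)$, {\em shifted by a common
amount within each sibling group}. The shift is the count of the right
child in one case, and the mean count of the group in the other. Call
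the transform $E$. Given stored values $c$, let $Dc$ be the leaf values
produced by the rule $s^*(r) = c(r)$ and
\begin{equation} \label{eqn:rule}
s^*(v) = c(v) + \frac1f \Big( s^*(p(v)) - \sum_{w \in G(v)} c(w) \Big).
\end{equation}
A common shift of a group cancels in (\ref{eqn:rule}), and the rule
leaves the true counts unchanged. Hence $DE = I$. For ordinal data, $E$
is a square matrix, so $D$ is the inverse Haar transform. For nominal
data, (\ref{eqn:rule}) is the reconstruction of
Section~\ref{sec:privelet}, mean subtraction included. In both cases,
then, $D$ is the reconstruction that {\em Privelet} uses.

\subsection{Sensitivity}

\begin{lemma} \label{lmm:sens}
For each leaf $x$, the sum $\sum_{v \in J} \cW(v) |E(v,x)|$ equals the
number of nodes on the path from $r$ to $x$.
\end{lemma}
\begin{proof}
Apply $E$ to the unit vector at $x$. The root contributes $1$, and
groups that miss the path contribute $0$. In a group that meets the
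path, one count is $1$ and the others are $0$. This gives either one
Haar coefficient $\pm 1$, or nominal coefficients of total absolute
value $(1 - 1/f) + (f-1)/f = (2f-2)/f$. After weighting, the group
contributes $1$.
\end{proof}

\subsection{Query Answers}

Fix a set $S$ of leaves. Start a walk at a node $v$, and move to a
uniformly random child until a leaf is reached. Define
\begin{align*}
\pi(v) &= \Pr\{\text{the walk from $v$ ends in $S$}\}, \\
a(v) &= \pi(v) - \pi(p(v)),
\end{align*}
with the convention $\pi(p(r)) = 0$. The value of $\pi$ at an internal
node is the mean of its values at the children. Equivalently, $a$ sums
to zero over each sibling group.

\begin{lemma} \label{lmm:walk}
For every $v \in J$, we have $\sum_{x \in S} D(x,v) = a(v)$.
\end{lemma}
\begin{proof}
Run (\ref{eqn:rule}) with $c(v) = 1$ and $c = 0$ elsewhere. If $c$
vanishes strictly below a node $w$, the rule keeps splitting $s^*(w)$
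equally among children, just as the walk splits its probability. So the
amount that reaches $S$ from $w$ is $s^*(w) \pi(w)$. This settles the
case $v = r$.

If $v \ne r$, then $s^*$ vanishes outside the subtrees rooted in $G(v)$.
It equals $1 - 1/f$ at $v$ and $-1/f$ at the other members of $G(v)$.
The amount that reaches $S$ is thus
\[
\pi(v) - \frac1f \sum_{w \in G(v)} \pi(w) = \pi(v) - \pi(p(v)).
\qedhere
\]
\end{proof}

By Lemma~\ref{lmm:walk}, noise added to the coefficient at $v$ enters
the answer multiplied by $a(v)$. The quantity to be bounded is therefore
\[
V(S) = \sum_{v \in J} \big( a(v) / \cW(v) \big)^2 .
\]

\section{One-Dimensional Ordinal Data} \label{sec:ord}

For an interval, a step of the walk matters only above an endpoint.

\begin{lemma} \label{lmm:ord}
If $A$ is ordinal with $|A| = 2^l$ and $S$ is a range, then
$V(S) \le 1 + l/2 = \cH(A)$.
\end{lemma}
\begin{proof}
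The root contributes $\pi(r)^2 \le 1$. A left child $v$ with sibling $w$
contributes $a(v)^2 = (\pi(v) - \pi(w))^2/4 \le 1/4$. This term is zero
unless $p(v)$ has leaves both inside and outside $S$. In that case
$p(v)$ is a proper ancestor of an endpoint of $S$, and there are at most
$2l$ such nodes.
\end{proof}

\section{One-Dimensional Nominal Data} \label{sec:nom}

For a subtree, $\pi$ climbs from $0$ to $1$ along a single path, so the
height of the hierarchy does not enter the bound.

\begin{lemma} \label{lmm:nom}
If $A$ is nominal and $S$ is a range, then $V(S) < 4 = \cH(A)$.
\end{lemma}
\begin{proof}
Let $S$ be the set of leaves in the subtree of $N$, and let $Q$ be the
path from $r$ to $N$, ends included. Then
\begin{equation} \label{eqn:tele}
\sum_v a(v)^2 = \sum_v a(v) \pi(v) \le \sum_{v \in Q} a(v) = \pi(N) = 1.
\end{equation}
The first equality holds because $a$ sums to zero over each sibling
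group, so that $\sum_v a(v) \pi(p(v)) = 0$. For the inequality, a node
off $Q$ either lies strictly below $N$ and has $a(v) = 0$, or cannot
reach $S$ and has $\pi(v) = 0$. On $Q$ we have $\pi(v) \le 1$, and
$a(v) \ge 0$ because a walk from $p(v)$ can reach $S$ only through $v$.
Since every weight exceeds $1/2$, the lemma follows from
(\ref{eqn:tele}).
\end{proof}

\begin{example}
Let the root have two children with three leaves each, and let $S$ be
one leaf. Along $Q$, $\pi$ takes the values $\frac16, \frac13, 1$. The
nonzero values of $a$ are $\frac16$ at the root, $\pm\frac16$ at its
children, and $\frac23, -\frac13, -\frac13$ in the group of the leaf.
Their squares add up to $\frac34$, which equals
$\frac16 \cdot \frac16 + \frac16 \cdot \frac13 + \frac23 \cdot 1$, as
(\ref{eqn:tele}) predicts. \done
\end{example}

\section{Multi-Dimensional Data} \label{sec:multi}

\subsection{Theoretical Analysis}

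We attach a subscript $i$ to the objects that belong to $A_i$. Cells are
indexed by tuples $x = (x_1,\ldots,x_d)$, and coefficients by tuples
$v \in J_1 \times \cdots \times J_d$. Applying linear maps along
distinct axes multiplies their matrix entries. Hence the HN transform
and its reconstruction are given by
\[
E(v,x) = \prod_i E_i(v_i,x_i), \quad D(x,v) = \prod_i D_i(x_i,v_i),
\]
with weights $\cW(v) = \prod_i \cW_i(v_i)$. Also $DE = I$, because each
$D_i$ undoes $E_i$. Both theorems now follow from the distributive law.

\begin{theorem}[Theorem 2 of \cite{xwg}] \label{thrm:sens}
The generalized sensitivity of the HN transform is
$\rho = \prod_i \cP(A_i)$.
\end{theorem}
\begin{proof}
For each cell $x$,
\[
\sum_v \cW(v) |E(v,x)|
= \prod_i \sum_{v_i \in J_i} \cW_i(v_i) |E_i(v_i,x_i)|.
\]
By Lemma~\ref{lmm:sens}, the maximum of the $i$-th factor over $x_i$ is
$\cP(A_i)$.
\end{proof}

\begin{theorem}[Theorem 3 of \cite{xwg}] \label{thrm:util}
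Suppose that the HN coefficients receive independent zero-mean noises
$\eta(v)$ with variances at most $(\sigma/\cW(v))^2$. Then the error of
every range-count query on $M^*$ has mean zero and variance at most
$\sigma^2 \prod_i \cH(A_i)$.
\end{theorem}
\begin{proof}
We have $M^* = D(EM + \eta) = M + D\eta$. By Lemma~\ref{lmm:walk}, the
error on $S_1 \times \cdots \times S_d$ is
\[
\sum_v \eta(v) \prod_i \sum_{x_i \in S_i} D_i(x_i,v_i)
= \sum_v \eta(v) \prod_i a_i(v_i).
\]
It has mean zero, and its variance is at most
\[
\sigma^2 \sum_v \prod_i \Big( \frac{a_i(v_i)}{\cW_i(v_i)} \Big)^2
= \sigma^2 \prod_i V_i(S_i).
\]
Lemmas~\ref{lmm:ord} and~\ref{lmm:nom} give $V_i(S_i) \le \cH(A_i)$.
\end{proof}

\begin{corollary} \label{coro:main}
With $\lambda = 2\rho/\epsilon$, Privelet is $\epsilon$-differentially
private, and every range-count query has noise variance at most
(\ref{eqn:main}).
\end{corollary}
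\begin{proof}
The noisy coefficients $z$ have density proportional to
$\exp\big(-\sum_v \cW(v) |z(v) - (EM)(v)| / \lambda\big)$, with a
normalizing constant that does not depend on $M$. Replacing a tuple
changes at most two entries of $M$, each by one. By
Theorem~\ref{thrm:sens} and the triangle inequality, the exponent
changes by at most $2\rho/\lambda = \epsilon$. So $z$ is
$\epsilon$-differentially private, and so is $M^* = Dz$. For the
variance, apply Theorem~\ref{thrm:util} with
$\sigma^2 = 2\lambda^2 = 8\rho^2/\epsilon^2$.
\end{proof}

For fixed $d$, the running time is $O(n+m)$. Indeed, $M$ is built in one
scan of the table, and each application of $E_i$ or $D_i$ to a vector
takes a constant number of passes over a tree with fewer than $2|A_i|$
nodes.

\subsection{The Hybrid Mechanism}

The variant {\em Privelet}$^+$ of \cite{xwg} slices $M$ along a set $U$
of axes, and runs {\em Privelet} independently on each slice.

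\begin{corollary}[Corollary 1 of \cite{xwg}]
With $\lambda = (2/\epsilon) \prod_{i \notin U} \cP(A_i)$, Privelet$^+$
is $\epsilon$-differentially private, and every range-count query has
noise variance at most
\[
\frac{8}{\epsilon^2} \prod_{i \in U} |A_i|
\prod_{i \notin U} \cP(A_i)^2 \, \cH(A_i).
\]
\end{corollary}
\begin{proof}
Slicing amounts to taking $E_i = D_i = I$ and $\cW_i = 1$ for $i \in U$.
Such an axis contributes the factor $1$ in the proof of
Theorem~\ref{thrm:sens}. In the proof of Theorem~\ref{thrm:util}, its
multiplier $a_i$ is the indicator of $S_i$, so it contributes
$|S_i| \le |A_i|$. The rest is as in Corollary~\ref{coro:main}.
\end{proof}

\section{Related Work} \label{sec:related}

The mechanism and the results of Section~\ref{sec:multi} are due to Xiao
et al.\ \cite{xwg}. Lemma~\ref{lmm:sens} merges their two sensitivity
calculations, and the count of boundary nodes in Lemma~\ref{lmm:ord} is
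theirs. The density argument in Corollary~\ref{coro:main} is that of
Dwork et al.\ \cite{dmns}. For nominal data, the proof in \cite{xwg}
bounds the variance of each mean-subtracted coefficient, expands the
answer in products of reciprocal fanouts, and treats three cases
according to the level of the queried node. Two inductions on $d$ then
track weights and independence through the intermediate matrices.

Later work supplies shortcuts for parts of that proof. Li et al.\
\cite{lhrmm} describe the Haar mechanism by a matrix with entries
$0, \pm1$, which is the scaling we use, and express its error through a
pseudo-inverse. McKenna et al.\ \cite{hdmm} use Kronecker products to
factor sensitivity and error over attributes. Section~\ref{sec:multi} is
that factorization in coordinates, and we claim no novelty for it.

The closest work is by Lebeda, Pagh, and Sejer \cite{lps}. They point
out that the nominal reconstruction is rule (\ref{eqn:rule}), the
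top-down pass of Hay et al.\ \cite{hrms}. They also relate its binary
case to Cascade Sampling \cite{dggw}, which, like the Haar mechanism,
adds a noise term to one child and subtracts it from the other. They
analyze single node counts under Gaussian noise by a one-step recursion
on variances. With the weights of {\em Privelet}, the same recursion
reads
\[
\mathrm{Var}\, s^*(v) \le f^{-2}\, \mathrm{Var}\, s^*(p(v))
+ 4 (1 - 1/f)^3 \sigma^2,
\]
and yields the nominal bound by induction. It does not by itself bound
the error of an interval, which involves covariances between nodes.

The shortest proof of (\ref{eqn:main}) that we can assemble from these
papers thus has two unrelated halves, joined by the product argument: a
Haar expansion for intervals, and the recursion above for hierarchies.
Lemma~\ref{lmm:walk} replaces both the expansion and the recursion. It
gives directly the multipliers that the product argument needs, and
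neither subtree sizes nor fanouts appear in the estimates that follow.
The view of Haar expansions as martingale differences is classical, as
is the orthogonality behind the first step of (\ref{eqn:tele}). What we
add is their use, through Lemma~\ref{lmm:walk} and the bound
(\ref{eqn:tele}), to analyze both transforms of {\em Privelet} at once.

Polylogarithmic variance is also achieved by perturbing the counts of a
tree directly \cite{hrms,dnpr,css}, and tuned strategies have better
constants in one dimension \cite{qyl,ak}. Those results concern other
mechanisms, and do not give Theorems~\ref{thrm:sens}
and~\ref{thrm:util}.

\section{Conclusions} \label{sec:conclu}

We have derived the privacy and utility guarantees of {\em Privelet}
from one reconstruction rule and the random walk that it describes. The
walk gives the exact multiplier of every coefficient for any set of
leaves, so it can also be used for predicates other than ranges. The
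Appendix, which the main proof does not need, uses it to examine the
constants $\cH(A)$.

\appendix[The Constants $\cH(A)$]

The nominal constant $4$ cannot be lowered. If the hierarchy is a root
with $f$ leaves and $S$ is one leaf, then
$V(S) = f^{-2} + 4(1 - 1/f)^3$, which tends to $4$. The ordinal
constant, in contrast, can be nearly halved.

\begin{proposition}
If $A$ is ordinal with $|A| = 2^l \ge 2$ and $S$ is a range, then
\[
V(S) = \pi(r) + \frac12 \sum_{u \ne r} \pi(u) \big(1 - \pi(u)\big)
\le \frac{l+3}{4}.
\]
\end{proposition}
\begin{proof}
Put $g = \pi(1-\pi)$, which vanishes at the leaves. If $u$ has left
child $v$ and right child $w$, then
$a(v)^2 = g(u) - (g(v) + g(w))/2$. Summing over the internal nodes gives
$g(r) + \frac12 \sum_{u \ne r} g(u)$, and adding $a(r)^2 = \pi(r)^2$
gives the identity. Finally, $g \le 1/4$, and $g(u) > 0$ only if $u$ is
a proper ancestor of an endpoint of $S$. At most $2(l-1)$ such nodes
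differ from $r$.
\end{proof}

Hence Theorem~\ref{thrm:util} and both corollaries remain true with
$(3 + \log_2 |A|)/4$ in place of $\cH(A)$ for each ordinal attribute
with at least two values.

\end{document}
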